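# A SHORT ROUTE FROM INCOMPLETE PREFERENCES TO PROBABILITY/UTILITY PAIRS

Claude

*Autonomous unpublished manuscript*

Nau (2006) showed that an incomplete preference among horse lotteries satisfies the Anscombe–Aumann axioms, with completeness removed and state-independence strengthened, exactly when it is represented by a set of probability/utility pairs. This paper gives a short proof from first principles. The strengthened axiom yields one inequality for lower expected utility. That inequality passes to directional derivatives, finitely many derivatives produce a linear functional, and a linear functional obeying the inequality is a probability times a utility.

**1. Introduction.** A decision maker who cannot rank every pair of acts may be described by a set of expected utility functions: one act is preferred to another when all members of the set say so. Finding such a set is routine. The difficulty is to find one whose members each factor into a probability on states and a utility on consequences. In the horse-lottery framework of Anscombe and Aumann [1], several answers have been given:

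1. Seidenfeld, Schervish and Kadane [7] start from strict preference and obtain pairs whose utilities are almost state-independent.
2. Nau [5] starts from weak preference and obtains exact pairs from a strong state-independence axiom. His proof first represents preferences by a convex set of state-dependent utilities. It then shows, by extending the relation one consequence at a time, that the set contains a pair. Finally, it reverses an extreme preference, adds the conditional preferences that this forces, proves the result coherent, and applies the previous step to it.
3. Galaabaatar and Karni [3] obtain exact pairs for strict preference from a dominance axiom, and Riella [6] treats the same model for a preorder. Zaffalon and Miranda [9] identify axioms of this kind with the strong product of imprecise probability theory.

The aim here is to prove Nau's main result ([5], Theorem 4) in full, with a single construction in place of his three stages. The key observation is that the strong axiom, suitably written, is preserved by the ordinary proof of the Hahn–Banach theorem. The supporting functional produced by that proof is therefore already a pair. The representation is obtained without a state-dependent representation, a prior existence theorem for pairs, or any theory of extreme or smooth points. The only outside result used is separation of a point from a compact convex set in $\mathbb R^n$, and it serves only to show, at the end, that the representing set is maximal.

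Several ingredients are borrowed. The cone of preferred directions is constructed as in [5], and the functional derived from it is a lower prevision in the sense of Walley [8], as in [9]. Taking successive directional derivatives is a textbook way to find a supporting functional (Borwein and Lewis [2], Section 3.1). To the author's recollection, the related idea of testing an axiom at smooth boundary points of the preference cone is used in [3]. The contribution is inequality (3.1) below and its preservation under differentiation.

Section 2 sets out the axioms. Section 3 converts them into the inequality, and Section 4 passes from the inequality to the theorem. Section 5 contains some remarks. All proofs are in the Appendix.

**2. Lotteries and axioms.** Let $S$ be a nonempty finite set of states and $C=\{0,1,\dots,K\}$, $K\ge1$, a set of consequences. A *lottery* is a nonnegative function $\mathbf X$ on $S\times C$ with $\sum_c X(s,c)=1$ for each $s$. A *direction* is a real function $\mathbf A$ on $S\times C$ with $\sum_c A(s,c)=0$ for each $s$. The directions form a vector space $\mathcal D$. A lottery or direction is *constant* if it does not depend on $s$. Events $\mathbf E,\mathbf F\subseteq S$ are identified with their indicators, and $\mathbf E_s$ is the event $\{s\}$.

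Write $\mathbf H_c$ for the lottery that gives $c$ for sure, and put

$$\mathbf G=\mathbf H_1-\mathbf H_0,\qquad \mathbf H_p=\mathbf H_0+p\,\mathbf G\quad(0\le p\le1),\qquad \mathbf H_{\mathbf E}=\mathbf H_0+\mathbf{EG}.$$

Every direction has the expansion

$$\mathbf A=\sum_{s,c}A(s,c)\,\mathbf E_s(\mathbf H_c-\mathbf H_0).\tag{2.1}$$

Let $\succsim$ be a relation on lotteries. When $\mathbf{EX}$ and $\mathbf{EY}$ appear on opposite sides of a preference, both are completed outside $\mathbf E$ by a common lottery. Under A1–A2 its choice does not matter, by (6.1) below. The axioms are those of [5]:

A1. $\succsim$ is reflexive and transitive.

A2. For all $\mathbf Z$ and $0<\alpha<1$, $\mathbf X\succsim\mathbf Y$ if and only if $\alpha\mathbf X+(1-\alpha)\mathbf Z\succsim\alpha\mathbf Y+(1-\alpha)\mathbf Z$.

A3. If $\mathbf X_n\succsim\mathbf Y_n$, $\mathbf X_n\to\mathbf X$ and $\mathbf Y_n\to\mathbf Y$, then $\mathbf X\succsim\mathbf Y$.

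A4. $\mathbf H_1\succsim\mathbf H_c\succsim\mathbf H_0$ for $c\ge2$.

A5. $\mathbf H_1\succsim\mathbf H_0$, but not $\mathbf H_0\succsim\mathbf H_1$.

A6. Let $\mathbf X,\mathbf Y$ be constant and $\mathbf H_{\mathbf E}\succsim\mathbf H_p$ for some $p>0$. Then $\mathbf{EX}\succsim\mathbf{EY}$ implies $\mathbf{FX}\succsim\mathbf{FY}$ for every $\mathbf F$.

A6\* (*Strong state-independence*). A6 holds. Moreover, let $\mathbf X,\mathbf Y$ be constant, $\mathbf X'\succsim\mathbf Y'$, $\mathbf H_{\mathbf E}\succsim\mathbf H_p$ with $p>0$, and $\mathbf H_q\succsim\mathbf H_{\mathbf F}$. Then

$$\alpha\mathbf{EX}+(1-\alpha)\mathbf X'\succsim\alpha\mathbf{EY}+(1-\alpha)\mathbf Y'\ \Longrightarrow\ \beta\mathbf{FX}+(1-\beta)\mathbf X'\succsim\beta\mathbf{FY}+(1-\beta)\mathbf Y'$$

for all $\alpha\in[0,1)$ and $\beta\in[0,1]$ with $\beta q\le(1-\beta)\frac{\alpha}{1-\alpha}\,p$.

The last condition is Nau's bound on odds ratios, multiplied out. He treats A6 as the case $\alpha=1$ of A6\* and uses it as such in his proof. It is written separately here for a reason given in Section 5.

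For a real function $v$ on $S\times C$, let $U_v(\mathbf X)=\sum_{s,c}v(s,c)X(s,c)$, and likewise for directions. The normalized state-dependent expected utilities form the set

$$\mathcal V^{++}=\Big\{v:\ 0=v(s,0)\le v(s,c)\le v(s,1)\ \ \forall s,c;\ \ \sum_s v(s,1)=1\Big\}.$$

DEFINITIONS. (i) $v$ is a *probability/utility pair* if $v(s,c)=\pi(s)u(c)$ with $\pi$ a probability on $S$. Such a pair lies in $\mathcal V^{++}$ exactly when $0=u(0)\le u(c)\le u(1)=1$ for all $c$. (ii) $v$ *agrees* with $\succsim$ if $U_v(\mathbf X)\ge U_v(\mathbf Y)$ whenever $\mathbf X\succsim\mathbf Y$. (iii) A set $\mathcal V$ *represents* $\succsim$ if $\mathbf X\succsim\mathbf Y$ holds exactly when $U_v(\mathbf X)\ge U_v(\mathbf Y)$ for all $v\in\mathcal V$. (iv) A family of preferences is a *basis* for $\succsim$ if all its preferences can be deduced from that family by applying the axioms.

**3. State-independence as an inequality.** Call $P:\mathcal D\to\mathbb R$ *superlinear* if $P(\mathbf A+\mathbf A')\ge P(\mathbf A)+P(\mathbf A')$ and $P(\lambda\mathbf A)=\lambda P(\mathbf A)$ for $\lambda\ge0$. The *lower expected utility* of a direction is the supremum of the amounts of $\mathbf G$ that the decision maker would give up for it. This functional carries everything that is needed from the axioms.

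LEMMA 1. *Under* A1–A5 *and* A6\*, *there is a superlinear $P$ such that $P(\pm\mathbf G)=\pm1$, $\mathbf X\succsim\mathbf Y\Leftrightarrow P(\mathbf X-\mathbf Y)\ge0$, and*

$$P(\mathbf A+\mathbf{FB})\ \ge\ \min\{P(\mathbf A),\,P(\mathbf A+\mathbf B)\}\tag{3.1}$$

*for every direction $\mathbf A$, constant direction $\mathbf B$ and event $\mathbf F$.*

In words, making a constant change only on an event is no worse than the worse of making it everywhere and not making it at all.

**4. From the inequality to probability/utility pairs.** If $P$ were linear, (3.1) at $\mathbf A=\mathbf 0$ would say that a constant direction of value zero has value zero on every event. This forces $P$ to factor. So it suffices to make $P$ linear without losing (3.1).

LEMMA 2. *Let $P$ be superlinear and satisfy* (3.1). *For each direction $\mathbf D$, there is a linear $U\ge P$ that satisfies* (3.1) *and has $U(\mathbf D)=P(\mathbf D)$.*

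The reason is that (3.1) holds at every $\mathbf A$, so it remains true when $\mathbf A$ is moved far out along a ray. The main result follows.

THEOREM (Nau [5], Theorem 4). *$\succsim$ satisfies* A1–A5 *and* A6\* *if and only if it is represented by a nonempty set $\mathcal V^{***}\subseteq\mathcal V^{++}$ that is the convex hull of a set of probability/utility pairs. Given a basis $\{\mathbf X_n\succsim\mathbf Y_n\}$, such a set is the convex hull of the pairs in $\mathcal V^{++}$ with $U_v(\mathbf X_n)\ge U_v(\mathbf Y_n)$ for all $n$. This hull consists of all the members of $\mathcal V^{++}$ that agree with $\succsim$.*

**5. Discussion.** When $P(\mathbf D)=0$, the first step in the proof of Lemma 2 makes the decision maker indifferent along $\mathbf D$. This is the counterpart of Nau's reversal of an extreme preference. In [5], ordinary state-independence must then be restored and coherence checked again. Here the limit inherits the strong condition automatically, so the same step can be repeated until the preference is complete.

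The proof also shows that the parameters in A6\* are dispensable. It uses only the following statement: for constant $\mathbf X,\mathbf Y$, any event $\mathbf F$ and $\mathbf X'\succsim\mathbf Y'$,

$$\tfrac12\mathbf X+\tfrac12\mathbf X'\succsim\tfrac12\mathbf Y+\tfrac12\mathbf Y'\ \Longrightarrow\ \tfrac12\mathbf{FX}+\tfrac12\mathbf X'\succsim\tfrac12\mathbf{FY}+\tfrac12\mathbf Y'.$$

(Taking $\mathbf X'=\mathbf Y'$ gives the one case of A6 that is needed.) Under A1–A5 this statement is therefore equivalent to A6\*.

It matters that A6\* contains A6, as Nau intends. If the premise $\mathbf H_q\succsim\mathbf H_{\mathbf F}$ were required even for $\alpha=1$, the theorem would be false. Take two states and two consequences, and let $\mathbf X\succsim\mathbf Y$ mean that $\mathbf X-\mathbf Y$ is a nonnegative multiple of $\mathbf G$. Then A1–A5 hold. Only $\mathbf E=S$ and $\mathbf F\in\{\emptyset,S\}$ meet the premises, so the weakened axiom holds too. Yet $\mathbf H_{\mathbf E_s}\succsim\mathbf H_0$ fails, although every member of $\mathcal V^{++}$ supports it.

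## APPENDIX

PROOF OF LEMMA 1. Let $\mathcal B^*=\{\lambda(\mathbf X-\mathbf Y):\lambda>0,\ \mathbf X\succsim\mathbf Y\}$. By A1 and two uses of A2, a mixture of two preferences is a preference. Hence $\mathcal B^*$ is a convex cone containing $\mathbf 0$. Moreover,

$$\mathbf X\succsim\mathbf Y\iff\mathbf X-\mathbf Y\in\mathcal B^*.\tag{6.1}$$

Indeed, suppose $\mathbf X-\mathbf Y=\lambda(\mathbf X'-\mathbf Y')$ with $\lambda>0$ and $\mathbf X'\succsim\mathbf Y'$. For $\alpha=1/(1+\lambda)$, A2 gives

$$\alpha\mathbf X+(1-\alpha)\mathbf Y'=\alpha\mathbf Y+(1-\alpha)\mathbf X'\succsim\alpha\mathbf Y+(1-\alpha)\mathbf Y',$$

and then $\mathbf X\succsim\mathbf Y$.

By A4, A5 and A6 with $\mathbf E=S$, the cone contains $\mathbf F(\mathbf H_c-\mathbf H_0)$ and $\mathbf F(\mathbf H_1-\mathbf H_c)$ for all $\mathbf F$ and $c$. In particular it contains $\mathbf{FG}$ and $(\mathbf 1-\mathbf F)\mathbf G$, so

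$$\mathbf H_1\succsim\mathbf H_{\mathbf F}\succsim\mathbf H_0.\tag{6.2}$$

It also contains $\mathbf G+\mathbf F(\mathbf H_c-\mathbf H_0)$ and $\mathbf G-\mathbf F(\mathbf H_c-\mathbf H_0)=(\mathbf 1-\mathbf F)\mathbf G+\mathbf F(\mathbf H_1-\mathbf H_c)$. By (2.1), therefore, $m\mathbf G\pm\mathbf A\in\mathcal B^*$ for $m=\sum_{s,c}|A(s,c)|$. Define

$$P(\mathbf A)=\sup\{t:\mathbf A-t\mathbf G\in\mathcal B^*\}.$$

The set on the right contains $-m$. It contains no $t>m$, since adding $m\mathbf G-\mathbf A$ would put $-\mathbf G$ in $\mathcal B^*$, against A5. Because $\mathbf G\in\mathcal B^*$, it contains every $t<P(\mathbf A)$. So $P$ is finite, $P(t\mathbf G)=t$ by A5, and $P$ is superlinear because $\mathcal B^*$ is a convex cone.

If $\mathbf X\succsim\mathbf Y$, then $P(\mathbf X-\mathbf Y)\ge0$. Conversely, if $P(\mathbf X-\mathbf Y)\ge0$, then (6.1) gives $(\mathbf X+\varepsilon\mathbf H_1)/(1+\varepsilon)\succsim(\mathbf Y+\varepsilon\mathbf H_0)/(1+\varepsilon)$ for all $\varepsilon>0$, and A3 gives $\mathbf X\succsim\mathbf Y$.

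For (3.1), take any $t<\min\{P(\mathbf A),P(\mathbf A+\mathbf B)\}$. Let $\mathbf Y=\mathbf Y'$ be the lottery that is uniform on $C$ in every state. For small $\delta>0$, both $\mathbf X=\mathbf Y+\delta\mathbf B$ and $\mathbf X'=\mathbf Y'+\delta(\mathbf A-t\mathbf G)$ are lotteries, and $\mathbf X$ is constant. By (6.1) and the choice of $t$,

$$\mathbf X'\succsim\mathbf Y'\qquad\text{and}\qquad\tfrac12\mathbf X+\tfrac12\mathbf X'\succsim\tfrac12\mathbf Y+\tfrac12\mathbf Y'.$$

Apply A6\* with $\mathbf E=S$, $\alpha=\beta=\frac12$ and $p=q=1$, as (6.2) permits. The conclusion is $\mathbf{FB}+\mathbf A-t\mathbf G\in\mathcal B^*$, so $P(\mathbf A+\mathbf{FB})\ge t$. $\square$

PROOF OF LEMMA 2. For a superlinear $Q$ and a direction $\mathbf D$, define

$$Q_{\mathbf D}(\mathbf A)=\lim_{t\to\infty}\big[Q(\mathbf A+t\mathbf D)-tQ(\mathbf D)\big],$$

the directional derivative of $Q$ at $\mathbf D$. By superlinearity, the bracket is nondecreasing in $t\ge0$ and is at most $-Q(-\mathbf A)$. It equals $Q(\mathbf A)$ at $t=0$. So the limit is finite, and

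$$Q_{\mathbf D}\ge Q,\qquad Q_{\mathbf D}(\pm\mathbf D)=\pm Q(\mathbf D).$$

The functional $Q_{\mathbf D}$ is again superlinear: rescale $t$ for homogeneity, and split $2t\mathbf D$ into $t\mathbf D+t\mathbf D$ for superadditivity. If $Q$ satisfies (3.1), then so does $Q_{\mathbf D}$: replace $\mathbf A$ by $\mathbf A+t\mathbf D$, subtract $tQ(\mathbf D)$ from both sides, and let $t\to\infty$.

Now let $\mathbf D_1=\mathbf D,\mathbf D_2,\dots,\mathbf D_k$ span $\mathcal D$, and put

$$P_0=P,\qquad P_i=(P_{i-1})_{\mathbf D_i},\qquad a_i=P_{i-1}(\mathbf D_i),\qquad U=P_k.$$

Then $U$ is superlinear, satisfies (3.1), and dominates every $P_i$. Thus $U(\pm\mathbf D_i)\ge\pm a_i$, and so

$$U\Big(\sum_i x_i\mathbf D_i\Big)\ge\sum_i x_ia_i\qquad\text{for all real }x_1,\dots,x_k.$$

The same holds with all signs reversed, and $U(\mathbf A)+U(-\mathbf A)\le0$, so there is equality. Hence $U$ is linear and $U(\mathbf D)=a_1=P(\mathbf D)$. $\square$

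PROOF OF THE THEOREM. *The axioms imply the representation.* Let $\mathcal M$ be the set of pairs in $\mathcal V^{++}$ that agree with $\succsim$. Take $P$ from Lemma 1, fix a direction $\mathbf D$, and take $U$ from Lemma 2. Since $U\ge P$, we have $U(\mathbf G)=1$, and $U(\mathbf X-\mathbf Y)\ge0$ whenever $\mathbf X\succsim\mathbf Y$. Put

$$\pi(s)=U(\mathbf E_s\mathbf G),\qquad u(c)=U(\mathbf H_c-\mathbf H_0).$$

By (6.2), $\pi$ is a probability. By A4, $0=u(0)\le u(c)\le u(1)=1$.

The constant direction $\mathbf B=\mathbf H_c-\mathbf H_0-u(c)\mathbf G$ has $U(\mathbf B)=0$. Applying (3.1) for $U$ to $\mathbf B$ and to $-\mathbf B$, with $\mathbf A=\mathbf 0$, gives $U(\mathbf E_s\mathbf B)=0$. That is,

$$U\big(\mathbf E_s(\mathbf H_c-\mathbf H_0)\big)=\pi(s)u(c).$$

By (2.1), $U=U_v$ on $\mathcal D$ for the pair $v(s,c)=\pi(s)u(c)$. Thus $v\in\mathcal M$ and $U_v(\mathbf D)=P(\mathbf D)$; in particular, $\mathcal M$ is nonempty. If $\mathbf X\succsim\mathbf Y$ fails, the choice $\mathbf D=\mathbf X-\mathbf Y$ gives $U_v(\mathbf X)<U_v(\mathbf Y)$. So $\mathcal M$ represents $\succsim$, and so does its convex hull.

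*The representation implies the axioms.* A set and its convex hull represent the same relation, so suppose that a nonempty set of pairs in $\mathcal V^{++}$ represents $\succsim$. Axioms A1–A5 follow from the linearity, continuity and normalization of each $U_v$.

For A6\*, fix a pair $v=\pi u$ in the set. For constant $\mathbf X,\mathbf Y$, put $b=U_v(\mathbf X-\mathbf Y)$. Then $U_v(\mathbf F(\mathbf X-\mathbf Y))=\pi(\mathbf F)b$ for every $\mathbf F$. The premises of A6 give $\pi(\mathbf E)>0$ and $\pi(\mathbf E)b\ge0$, so $\pi(\mathbf F)b\ge0$, as required. In the remaining clause, put $a=U_v(\mathbf X'-\mathbf Y')$. The premises give

$$a\ge0,\qquad\pi(\mathbf E)\ge p,\qquad\pi(\mathbf F)\le q,\qquad\alpha\pi(\mathbf E)b+(1-\alpha)a\ge0.$$

The desired inequality is $\beta\pi(\mathbf F)b+(1-\beta)a\ge0$. It is clear if $b\ge0$. If $b<0$, then

$$\beta\pi(\mathbf F)|b|\le\beta q|b|\le(1-\beta)\frac{\alpha}{1-\alpha}\,\pi(\mathbf E)|b|\le(1-\beta)a.$$

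*Bases.* Every member of $\mathcal M$ satisfies the basis inequalities. Conversely, let a pair $v\in\mathcal V^{++}$ satisfy them. The relation represented by $\{v\}$ contains the basis and, as just shown, obeys the axioms. It therefore contains every preference deducible from the basis, so $v\in\mathcal M$.

*Maximality.* The set $\mathcal M$ is compact, and hence so is its convex hull. If $w\in\mathcal V^{++}$ lies outside the hull, separation gives a function $\mathbf D$ on $S\times C$ with $U_w(\mathbf D)<\min_{v\in\mathcal M}U_v(\mathbf D)$. Members of $\mathcal V^{++}$ vanish at $c=0$, so the values $D(s,0)$ may be changed to make $\mathbf D$ a direction. They all give $\mathbf G$ the value 1, so subtracting a multiple of $\mathbf G$ makes the minimum zero. Then $\mathbf Y+\delta\mathbf D\succsim\mathbf Y$ for the uniform lottery $\mathbf Y$ and small $\delta>0$, while $U_w(\mathbf D)<0$. Thus $w$ does not agree with $\succsim$. $\square$
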